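# Learning the prior in matrix factorization: a sharp threshold and a six-moment theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a noisy product $Y=FX+\sqrt\Delta\,W$ reveals about the distribution of the entries of $X$ when all dimensions are proportional to the rank $N$. The matrices $F$ and $W$ are Gaussian and $\Delta>0$. The entries of $X$ follow a symmetric unit-variance prior that is a Lipschitz image of a Gaussian and has nonzero excess kurtosis, such as the Gauss–Bernoulli prior. We prove that the answer changes at the threshold where one can first find a vector correlated with a column of $F$.

Below the threshold, consider a regular path of priors that stays below it and keeps the moments of order less than $k$ fixed. Along this path the law of the whole matrix $Y$ changes by only $O(N^{3-k/2})$ in relative entropy. The kurtosis can be estimated, but four common moments give contiguous laws, and six give laws that merge in total variation. Above the threshold, along the sizes at which a column can be found, an estimator that does not know the prior learns all its moments and correlates with every column of $F$. We show that the threshold is positive and finite. We do not compute it, and we make no claim on the phase boundary.

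## I. Introduction

The Bayes-optimal theory of matrix factorization starts from a known prior. Kabashima, Krzakala, Mézard, Sakata and Zdeborová [1] built their phase diagrams on this assumption. They suggested that in practice the parameters of the prior can be learned from the data by expectation maximization, and left the analysis open ([1], Sec. II E). The question matters beyond the choice of algorithm, since the prior is the hypothesis that dictionary learning makes about the data. One would like to know when that hypothesis can be checked.

We answer this question for a Gaussian dictionary and Gaussian noise, at extensive rank. As long as no atom of the dictionary can be found, the $N^2$ observations carry only a bounded amount of information about anything beyond the kurtosis of the prior. Once one atom can be found, the whole prior can be learned.

### A. Statement of the problem

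Let $M=\lfloor\alpha N\rfloor$ and $P=\lfloor\pi N\rfloor$, with $\alpha,\pi>0$ fixed. We observe
$$Y=FX+\sqrt\Delta\,W\in\mathbb R^{M\times P},\qquad \Delta>0 .$$
The three matrices are independent and have independent entries: $F_{\mu i}\sim\mathcal N(0,1/N)$, $W_{\mu l}\sim\mathcal N(0,1)$ and $X_{il}\sim p$. The columns $f_1,\dots,f_N$ of $F$ are the *atoms*, and the columns $y_l$ of $Y$ are the *samples*. The law of $Y$ is $\mathbb P_p$. The parameters $\alpha,\pi,\Delta$ are known.

Let $g$ be a standard Gaussian, and let $\kappa_k$ denote the $k$-th cumulant of $p$. The class $\mathcal P_L$ consists of the laws of $\psi(g)$, where
$$\psi\text{ is odd and $L$-Lipschitz},\qquad \mathbb E\psi(g)^2=1,\qquad |\kappa_4|\ge 1/L .$$
We give $\mathcal P_L$ the Wasserstein distance $W_2$, and we realize $X_{il}=\psi(g_{il})$ with independent standard Gaussians $g_{il}$. The centered Gauss–Bernoulli prior of [1], scaled to unit variance, lies in such a class (Sec. VI).

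A family $(p_\theta)_{\theta\in[0,1]}$ in $\mathcal P_L$ is *regular* if its maps can be chosen so that
$$|\psi_\theta(s)-\psi_{\theta'}(s)|\le L(1+|s|)\,|\theta-\theta'| .$$

### B. The two phases

An *estimator* is a possibly randomized function of the data with values in the unit ball of $\mathbb R^M$. The weakest form of factorization is to correlate with a single atom. We measure it by
$$\omega_N(p;\pi,\Delta)=\sup_v\ \mathbb E\max_i|f_i\cdot v(Y)| ,$$
where the supremum is over estimators. This quantity is nondecreasing in $\pi$ and nonincreasing in $\Delta$.

- The prior $p$ is **hidden** at $(\pi,\Delta)$ if $\omega_N(p;\pi_0,\Delta_0)\to0$ for some $\pi_0>\pi$ and $\Delta_0<\Delta$.
- It is **factorized** at $(\pi,\Delta)$ if $\limsup_N\omega_N(p;\pi_0,\Delta_0)>0$ for some $\pi_0<\pi$ and $\Delta_0>\Delta$.

Put $\pi_c(\Delta)=\sup\{\pi:\omega_N\to0\}$, a nondecreasing function. The two phases are $\pi<\pi_c(\Delta-)$ and $\pi>\pi_c(\Delta+)$. For all but countably many $\Delta$ they leave out only the point $\pi=\pi_c(\Delta)$. Both are nonempty, because
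$$\frac{\Delta^2}{L^2\alpha}\le\pi_c(\Delta)<\infty ,\tag{1}$$
as we prove in Sec. III C.

### C. Statement of the main results

Let $F'$ be a sample from the posterior given $Y$, and set $q_k=\mathbb E(f_1\cdot f_1')^k$. The first result says that throughout the hidden phase, overlaps have the same order as for two independent dictionaries.

**Theorem 1.** *Let $p\in\mathcal P_L$ be hidden at $(\pi,\Delta)$, and let $k$ be even. There are a constant $C$ and a neighbourhood of $p$ in $\mathcal P_L$ on which $q_k\le CN^{-k/2}$ for all $N$. Moreover, the hidden priors form an open subset of $\mathcal P_L$.*

This estimate leads to the central result.

**Theorem 2 (six-moment theorem).** *Let $k\ge4$ be even. Let $(p_\theta)$ be a regular family whose members are all hidden at $(\pi,\Delta)$ and have the same moments of order less than $k$. Then, for all $\theta,\theta'$,*
$$W_2^2(\mathbb P_{p_\theta},\mathbb P_{p_{\theta'}})+\mathrm{KL}(\mathbb P_{p_\theta}\|\mathbb P_{p_{\theta'}})\le C\,|\theta-\theta'|^2N^{3-k/2},\tag{2}$$
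*where $W_2$ refers to the unnormalized Frobenius norm.*

*Conversely, let $p,p'\in\mathcal P_L$ have moments that first differ at order $k$. For large $N$, the squared Hellinger distance between $\mathbb P_p$ and $\mathbb P_{p'}$ is at least $c\min(1,N^{3-k/2})$. If $k=4$, their total variation distance tends to $1$.*

For two priors joined by such a family we obtain the following classification.

| First moment that differs | Laws of the data |
|---|---|
| fourth | asymptotically singular |
| sixth | mutually contiguous, at total variation distance bounded below |
| eighth or higher | total variation distance $O(N^{-1/2})$ |

Above the threshold the situation is reversed.

**Theorem 3.** *Fix $L$, $\alpha$, $\pi>\pi_0$ and $\Delta<\Delta_0$. There are statistics $\hat\kappa_4,\hat\kappa_6,\dots$ and estimators $\hat f_1,\dots,\hat f_N$, computed from the data at $(\pi,\Delta)$ without knowledge of the prior, with the following property. Take any sequence of sizes $N\to\infty$ and priors $p_N\in\mathcal P_L$ along which $\omega_N=\omega_N(p_N;\pi_0,\Delta_0)$ is bounded away from zero. Then:*

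*(a) $\hat\kappa_k-\kappa_k(p_N)\to0$ in probability, for every even $k\ge4$;*

*(b) with probability tending to one, there is a permutation $\sigma$ with $|f_i\cdot\hat f_{\sigma(i)}|\ge0.9\,\omega_N$ for every $i$.*

Part (b) shows that $\pi_c$ is also the threshold for weak recovery of the entire dictionary. Together the theorems give a dichotomy for each single prior.

**Corollary 4.** *Let $p\in\mathcal P_L$. If $p$ is hidden, there is a prior $p'\ne p$ in $\mathcal P_{2L}$ with $\mathrm{TV}(\mathbb P_p,\mathbb P_{p'})\to0$. If $p$ is factorized, then $\limsup_N\mathrm{TV}(\mathbb P_p,\mathbb P_{p'})=1$ for every $p'\neq p$ in every class $\mathcal P_{L'}$.*

### D. Related work and positioning of our contribution

The replica formula of [1] is now understood not to be exact at extensive rank [2]. For the symmetric model, Barbier, Camilli, Ko and Okajima [3] gave evidence for a denoising phase, in which the prior is irrelevant, separated from a factorization phase; see also [4]. That universality concerns the mutual information and the error per entry, at leading order $N^2$. Our proofs do not use these predictions, or any formula for the free entropy.

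Our results differ from earlier ones in three respects.

- **Precision.** Theorem 2 controls every statistic of $Y$. Bubeck and Ganguly [5] proved universality in total variation for $P\times P$ Wishart matrices with log-concave entries when $N\gg P^3$, up to logarithms. Here the product is noisy and $N\asymp P$. The name of the theorem refers to the four-moment theorem of Tao and Vu [6], which concerns local eigenvalue statistics.
- **Range.** For rank-one spiked models, contiguity was obtained by second moments in [7], and up to the reconstruction threshold in [8]. We know of no earlier contiguity result that reaches the threshold at extensive rank.
- **Unknown dictionary.** When the matrix is known, the prior can be estimated consistently [9], even from a sublinear number of measurements [10]. The obstruction found here comes from not knowing $F$.

We use several known ideas. Bounding Wasserstein distances through Stein kernels and Gaussian smoothing follows [11, 12]. Lemma 3 is a Gaussian relative of the blowing-up lemma [13]. The fourth cumulant is the classical contrast of independent component analysis [14]. Estimating the kurtosis from norms of samples appears in [15]. The main new step is a rotation identity for the posterior which, combined with blowing-up, turns a qualitative failure of recovery into the bounds of Theorem 1.

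Sec. II collects the tools. Sec. III treats the factorized phase, Sec. IV the overlaps, and Sec. V the six-moment theorem. Sec. VI proves Corollary 4 and discusses sparse priors.

## II. Elements of the background

### A. Conventions and the Nishimori identity

We write $|\cdot|$ for Euclidean norms of vectors, matrices and tensors, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_k$ for the $\ell^k$ norm. Noise variances, also denoted $D$, range over a fixed compact subset of $(0,\infty)$. Constants $C,c>0$ may depend on that set and on $L,\alpha,\pi,k$. In the lemmas they do not depend on $N$, on the prior, or on the noise increment $\delta$. "With high probability" means with probability tending to one.

With $K=3+\sqrt\alpha$, standard norm bounds give
$$\mathbb P(\|F\|>K)\le e^{-2N},\qquad \mathbb P(\|X\|>C\sqrt N)\le e^{-2N}.$$
All moments of $\|F\|$ and $\|X\|/\sqrt N$ are bounded. Since $p$ is symmetric, the law of $(F,Y)$ is invariant under signed permutations of the atoms.

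Let $T$ be a tensor-valued function of the unobserved variables, and let $T'$ be its value at a posterior sample. The Nishimori identity reads
$$\mathbb E\,\big|\mathbb E[T\mid\text{data}]\big|^2=\mathbb E\langle T,T'\rangle .\tag{3}$$
In particular $q_k=\mathbb E|\mathbb E[f_1^{\otimes k}|Y]|^2$ is nonincreasing in the noise.

For $\nu_x=\mathcal N(x,sI)$ and any event $E$, the Cauchy–Schwarz inequality gives
$$\nu_x(E)^2\le e^{|x-x'|^2/s}\,\nu_{x'}(E).\tag{4}$$

### B. Stein kernels and smoothing

**Lemma 1.** *Let $x=\psi(g)$ with $\psi$ being $L$-Lipschitz, and let $|w(s)|\le A(1+|s|)$. Suppose that $\mathbb E[w(g)x^m]=0$ for $0\le m<r$, where $r\ge1$. There is a function $u$ with $|u|\le C(r,L)A$ such that*
$$\mathbb E[w(g)\phi(x)]=\mathbb E[u(g)\phi^{(r)}(x)]$$
*for all smooth $\phi$ with derivatives of polynomial growth.*

*Proof.* Let $\gamma$ be the Gaussian density. Since $\mathbb Ew=0$, we can define
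$$Sw(s)=\gamma(s)^{-1}\int_s^\infty w\gamma=-\gamma(s)^{-1}\int_{-\infty}^s w\gamma .$$
The first expression for $s\ge0$ and the second for $s<0$ give $|Sw|\le3A$. Integration by parts gives $\mathbb E[w\phi(x)]=\mathbb E[w_1\phi'(x)]$ with $w_1=\psi'Sw$. The weight $w_1$ is bounded and satisfies the hypothesis with $r-1$ in place of $r$. Iterate. ∎

For $p\in\mathcal P_L$, taking $w=\psi$ gives $\mathbb E[x\phi(x)]=\mathbb E[\tau(g)\phi'(x)]$ with $\tau$ bounded. Since $\mathbb Ex^2=1$ and $\mathbb Ex=\mathbb Ex^3=0$, the weight $\tau-1$ is orthogonal to $1$ and $x$. A second application yields
$$\mathbb E[x\phi(x)]=\mathbb E\phi'(x)+\mathbb E[u(g)\phi'''(x)],\qquad |u|\le C.\tag{5}$$

The next lemma removes derivatives from a test function at the price of a little noise. Write $Y=Y^-+\sqrt\delta\,W'$, where $Y^-$ has noise $D-\delta$ and $W'$ is a fresh standard Gaussian matrix with columns $w'_l$. Let $\nabla_l$ be the gradient in $y_l$, and let $H_r$ be the Hermite tensor of order $r\ge1$. Let $b$ be an optional extra observation, independent of $W'$.

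**Lemma 2.** *Let $\Phi(Y,b)$ be smooth and compactly supported, with values in a Euclidean space $\mathcal H$. Let $T_l\in\mathcal H\otimes(\mathbb R^M)^{\otimes r}$ be square integrable, with $(T_1,\dots,T_P,Y^-,b)$ independent of $W'$. Put $\bar T_l=\mathbb E[T_l|Y^-,b]$. Then*
$$\mathbb E\langle T_l,\nabla_l^r\Phi\rangle=\mathbb E\langle V_l,\Phi\rangle,\qquad V_l=\delta^{-r/2}\,\bar T_l\cdot H_r(w'_l).$$
*The $V_l$ are orthogonal in $L^2$, and $\mathbb E|V_l|^2\le r!\,\delta^{-r}\,\mathbb E|\bar T_l|^2$.*

*Proof.* Condition on $(Y^-,b,W')$ to replace $T_l$ by $\bar T_l$, and integrate by parts $r$ times in $w'_l$. Given $(Y^-,b)$, the $V_l$ are independent and centered. The norm bound is the isometry for Hermite tensors. ∎

### C. From rare successes to short lists

**Lemma 3.** *Let $N$ be large, $N^{-1/2}\le\beta\le1/4$ and $0<\delta\le1$. Let $v$ be an estimator at noise $D$. From data $Y^-$ at noise $D-\delta$, form a list $\mathcal L$ by running $v$ on $Y^-+\sqrt\delta W'$, independently, $\lceil e^{C\beta N/\delta}\rceil$ times. If $a\in\mathbb R^N$ is a unit vector and*
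$$\mathbb P(v\cdot Fa\ge t)\ge e^{-\beta N},$$
*then with probability at least $1-3e^{-\beta N}$ some $v\in\mathcal L$ satisfies $v\cdot Fa\ge t-4\sqrt\beta$.*

*Proof.* The pair $(F,Y^-)$ is a function of the standard Gaussian vector $\xi=(\sqrt NF,(g_{il}),W)$. On the set $G=\{\|F\|\le K,\ \|X\|\le C\sqrt N\}$, the map $\xi\mapsto Y^-$ is $C$-Lipschitz. This follows from $FX-\tilde F\tilde X=(F-\tilde F)X+\tilde F(X-\tilde X)$.

Let $A$ be the set of $\xi\in G$ for which $\mathbb P(v\cdot Fa\ge t\mid\xi)\ge\frac12e^{-\beta N}$. Then $\mathbb P(A)\ge e^{-2\beta N}$. Maurey's inequality [16] states that $\mathbb Ee^{d(\xi,A)^2/4}\le1/\mathbb P(A)$. So, outside probability $2e^{-\beta N}$, the point $\xi$ lies in $G$ and within $4\sqrt{\beta N}$ of some $\tilde\xi\in A$.

For such points, $|Fa-\tilde Fa|\le4\sqrt\beta$ and $|Y^--\tilde Y^-|^2\le C\beta N$. By (4), one run from $Y^-$ achieves $v\cdot\tilde Fa\ge t$ with probability at least $\frac14e^{-2\beta N-C\beta N/\delta}$. With a larger constant in the number of runs, all of them fail with probability at most $e^{-\beta N}$. ∎

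### D. Cumulants from fresh samples

Take $n$ fresh samples with the same dictionary. For $|v|\le1$, let $\hat c_k(v)$ be the $k$-th cumulant of the empirical law of the numbers $v\cdot y_l$, clipped to $[-B,B]$, where $B\ge1$.

**Lemma 4.** *Let $k\ge4$ be even, and condition on $F$ with $\|F\|\le K$. For $0<\eta<1$,*
$$\big|\hat c_k(v)-\kappa_k\|F^{\mathsf T}v\|_k^k\big|\le C(\eta+1/B)\tag{6}$$
*outside probability $2k\exp(-n\eta^2/2B^{2k})$. The constant does not depend on $\pi$.*

*Consequently, for each $\epsilon>0$ there are $B,\beta_*,\epsilon'>0$ with the following property. Let a list of size at most $e^{\beta_*n}$ be independent of the fresh samples given $F$, and let it contain a vector with $f_1\cdot v\ge\epsilon$ with high probability. Then the maximizer $\hat v$ of $|\hat c_4|$ on the list has $\|F^{\mathsf T}\hat v\|_\infty\ge\epsilon'$ with high probability, as $n,N\to\infty$.*

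*Proof.* Given $F$, the variable $v\cdot y_l$ has bounded moments and has $k$-th cumulant $\kappa_k\|F^{\mathsf T}v\|_k^k$. Clipping changes each of its first $k$ moments by at most $C/B$. Hoeffding's inequality for these moments gives (6).

For the second part, make the error in (6) at most $\epsilon^4/4L$ and take a union bound over the list. Then $\epsilon^4/2\le\|F^{\mathsf T}\hat v\|_4^4\le K^2\|F^{\mathsf T}\hat v\|_\infty^2$. ∎

### E. Norms of the samples

**Lemma 5.** *For $r\ge2$ let $U_r=\sum_l\big(|y_l|^2-M(1+\Delta)\big)^r$. Then $\mathrm{Var}\,U_r\le CN^{r+1}$. If the moments of $p$ and $p'$ agree below order $2r$, and their moments of order $2r$ differ by $d$, then*
$$\mathbb E_pU_r-\mathbb E_{p'}U_r=(\alpha^r\pi+o(1))\,N^2d .$$
*There is a statistic $\hat\kappa_4$ with $\mathbb E(\hat\kappa_4-\kappa_4)^2\le C/N$.*

*Proof.* The variable $|y_l|^2$ has the law of $(S/N+\Delta)\chi_M^2$, where $S=\sum_iX_{il}^2$ is independent of $\chi_M^2$. Hence $|y_l|^2-M(1+\Delta)$ is $O(\sqrt N)$ in every $L^s$. The Gaussian Poincaré inequality in $\xi$ gives
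$$\mathrm{Var}\,U_r\le\mathbb E\big[(\|X\|^2/N+L^2\|F\|^2+\Delta)\,|\nabla_YU_r|^2\big]\le CN^{r+1}.$$

Given $S$, the mean of one summand is a polynomial of degree $r$ in $S$, with leading coefficient $\alpha^r+o(1)$. The moments $\mathbb ES^j$ agree under $p$ and $p'$ for $j<r$, and differ by $Nd$ for $j=r$. This gives the difference of the means.

Finally, $\mathbb EU_2/P=2M(1+\Delta)^2+M(M+2)(\kappa_4+2)/N$. Solving this relation for $\kappa_4$, with $U_2$ in place of its mean, defines $\hat\kappa_4$. ∎

## III. The factorized phase

### A. Proof of Theorem 3

We use the first $\lfloor\pi_0N\rfloor$ samples to build a list, adding noise to them when needed. The remaining samples serve as fresh samples. Set
$$J=\lfloor\log\log N\rfloor,\qquad\delta=\frac{\Delta_0-\Delta}{J},\qquad D_j=\Delta_0-j\delta,\qquad\beta_j=N^{-1/4}(\log N)^j\quad(0\le j\le J).$$
Let $\lambda_j$ be the supremum of the $t$ for which some estimator, using the first samples at noise $D_j$, has $\mathbb P(f_1\cdot v\ge t)\ge e^{-\beta_jN}$. A union bound over the atoms and their signs shows that
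$$\omega_N-o(1)\le\lambda_0\le\dots\le\lambda_J\le K .$$
Draw $j$ uniformly from $\{0,\dots,J-2\}$ and put $\lambda=\lambda_j$. Then $\lambda_{j+2}-\lambda\to0$ in probability. The estimates below are uniform in $j$.

**Step 1: a list that does not depend on the prior.** Among the maps $\psi$ defining $\mathcal P_L$, choose a net of accuracy $N^{-2/3}$ in the uniform norm on $[-\log N,\log N]$. It can be taken of size $\exp(CN^{2/3}\log N)$.

Let $\tilde\psi$ be a point of the net close to $\psi$, and let $N^{-1/4}\le\beta\le1/4$. For large $N$,
$$\mathbb E\exp\Big(\tfrac14\sum_{il}g_{il}^2\,\mathbf 1_{|g_{il}|>\log N}\Big)\le2 .$$
Therefore $|F(X-\tilde X)|^2\le C\beta N$ outside probability $3e^{-2\beta N}$. By (4), an event about $(F,Y)$ of probability at least $e^{-\beta N}$ under one of the two priors has probability at least $e^{-C\beta N}$ under the other.

For each point of the net and each $t\in[0,K]\cap N^{-1}\mathbb Z$, fix an estimator at noise $D_j$ that maximizes $\mathbb P(f_1\cdot v\ge t)$ under that prior, up to a factor $2$. Let $v_*$ run one of these estimators, chosen uniformly at random. Transferring from the true prior to the net and back gives
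$$\mathbb P(f_1\cdot v_*\ge\lambda-2/N)\ge e^{-C\beta_jN}.$$

By symmetry the same bound holds for every atom. Lemma 3 now gives a list $\mathcal L$, computed at noise $D_{j+1}$, with $\log|\mathcal L|\le C\beta_jN/\delta=N^{3/4+o(1)}$. With high probability,
$$\text{for every $i$, some $v\in\mathcal L$ has }f_i\cdot v\ge\lambda-o(1).\tag{7}$$

**Step 2: mixing atoms does not help.** Fix an integer $s$ and $\eta>0$. We claim that, with probability at least $1-1/N$ for large $N$,
$$\Big(\sum_{i\in S}(f_i\cdot v)^2\Big)^{1/2}\le\lambda_{j+2}+\eta\qquad\text{for all }v\in\mathcal L\text{ and }|S|=s.\tag{8}$$

Suppose this fails, and let $v$ be a uniformly random element of $\mathcal L$. By exchangeability and a finite net of the sphere in $\mathbb R^s$, there is a fixed unit vector $a$, supported on the first $s$ coordinates, with
$$\mathbb P(v\cdot Fa\ge\lambda_{j+2}+\eta/2)\ge e^{-C\beta_jN/\delta}.$$
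The same bound holds for $\sigma a$, for every signed permutation $\sigma$ of these $s$ coordinates. By Lemma 3 there is a list at noise $D_{j+2}$, of size at most $e^{C\beta_jN/\delta^2}$, which with probability at least $1/2$ contains vectors $v_\sigma$ satisfying
$$v_\sigma\cdot F\sigma a\ge t:=\lambda_{j+2}+\eta/4\qquad\text{for all }\sigma .$$

Let $V$ be the average over $\sigma$ of the $M\times s$ matrices $v_\sigma(\sigma a)^{\mathsf T}$, with columns $V_i$. The average of $(\sigma a)(\sigma a)^{\mathsf T}$ is $I_s/s$. So Cauchy–Schwarz gives $\langle V,A\rangle\le|A|/\sqrt s$ for every matrix $A$, and hence $\sum_i|V_i|\le\sqrt s\,|V|\le1$. Also $\sum_{i\le s}V_i\cdot f_i\ge t$. Thus some normalized column of $V$ has overlap at least $t$ with its atom.

Guess the vectors $v_\sigma$ and the column at random. By exchangeability, this estimator has $f_1\cdot v\ge t$ with probability at least $e^{-C_{s,\eta}\beta_jN/\delta^2}$. For large $N$ this exceeds $e^{-\beta_{j+2}N}$, which contradicts the definition of $\lambda_{j+2}$. This proves (8).

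For $v\in\mathcal L$, let $r_1\ge r_2\ge\cdots$ be the ordered values of $|f_i\cdot v|$. On $\|F\|\le K$ we have $\sum_{i>s}r_i^4\le K^4/s$. Letting $s\to\infty$ and $\eta\to0$ in (8), we get with high probability, uniformly on $\mathcal L$,
$$r_1\le\lambda+o(1),\qquad\sum_ir_i^4\le r_1^2\lambda^2+o(1),\qquad\sum_{i\ge2}r_i^4\le(\lambda^2-r_1^2)^2+o(1).\tag{9}$$

**Step 3: reading off the prior and the atoms.** Apply (6) with $B=\log N$ and $\eta=N^{-1/50}$. With high probability its error is $o(1)$, simultaneously for all vectors of $\mathcal L$ and all their half-sums and half-differences.

Let $\hat v$ maximize $|\hat c_4|$ on $\mathcal L$. By (7) and (9), this vector has $r_1=\lambda+o(1)$ and $\sum_{i\ge2}r_i^4=o(1)$. Hence
$$\hat c_k(\hat v)=\kappa_k\lambda^k+o(1)\qquad\text{for each even }k\ge4.\tag{10}$$
Both $\lambda$ and $|\kappa_4|$ are bounded away from zero. With $\hat\kappa_4$ from Lemma 5, the statistic $\hat\kappa_k=\hat c_k(\hat v)\,|\hat\kappa_4/\hat c_4(\hat v)|^{k/4}$ proves (a).

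For (b), keep the vectors with $|\hat c_4(v)|\ge0.99|\hat c_4(\hat v)|$. By (9), each kept vector has one dominant overlap $r_1\ge0.98\lambda$, and its other overlaps have $\ell^4$ norm at most $0.15\lambda$. By (7), every atom is dominant for some kept vector.

For two kept vectors consider $\max_\pm\|F^{\mathsf T}(v\pm v')/2\|_4^4$. If they have the same dominant atom, it is at least $(0.98\lambda)^4>0.9\lambda^4$. Otherwise it is at most $(2^{-3/4}+0.15+o(1))^4\lambda^4<0.4\lambda^4$. The statistic $\hat c_4$ separates the two cases, so the kept vectors can be sorted into exactly $N$ classes. Output one vector from each class. ∎

### B. Stability under a change of prior

**Lemma 6.** *Suppose that $\omega_N(p;\pi_0,\Delta_0)\to0$ and that $p_N\to p$ in $\mathcal P_L$. Then $\omega_N(p_N;\pi,\Delta)\to0$ whenever $\pi<\pi_0$ and $\Delta>\Delta_0$.*

*Proof.* Suppose that $\omega_N(p_N;\pi,\Delta)\ge c_0>0$ along a subsequence. Choose $\pi<\pi_1<\pi_0$ and $\Delta_0<\Delta_1<\Delta$. Theorem 3(b) gives a matrix $\hat F$ computed at $(\pi_1,\Delta_1)$.

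Delete from $\hat F$ the singular values larger than $B_1=4K/c_0$. Their sum is at most $N/B_1$, and deleting them does not increase column norms. The resulting matrix $V$ has $\|V\|\le B_1$ and columns $|v_i|\le1$. Under $p_N$, with high probability, $\sum_i\|F^{\mathsf T}v_i\|_\infty\ge c_0N/2$, and therefore
$$\sum_i\|F^{\mathsf T}v_i\|_4^4\ge(c_0/2)^4N.\tag{11}$$

Couple the first $\lfloor\pi_1N\rfloor$ samples under $p$ and under $p_N$, both at noise $\Delta_0$, so that their squared distance is $o(N^2)$ in probability. Add noise of variance $\Delta_1-\Delta_0$ to the samples from $p$ and compute $V$. By (4), with high probability over the data, the conditional probability of (11) is $e^{-o(N^2)}$. Repeating this produces a list of $e^{o(N^2)}$ matrices that contains one satisfying (11), with high probability.

Score each matrix by $\Sigma(V)=\sum_i|\hat c_4(v_i)|$, using the remaining $n\asymp N$ samples and a fixed large $B$. Condition on $F$ with $\|F\|\le K$. By (6), the mean of $\Sigma(V)$ is within $(C/B+o(1))N$ of $|\kappa_4|\sum_i\|F^{\mathsf T}v_i\|_4^4$.

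Each $\hat c_4(v_i)$ is a $C_B/\sqrt n$-Lipschitz function of $(v_i\cdot y_l)_l$. Since $\|V\|\le B_1$, the score is an $O(1)$-Lipschitz function of the Gaussian variables that generate the fresh samples. It deviates from its mean by $\eta N$ with probability at most $2e^{-c\eta^2N^2}$, so a union bound over the list applies.

The matrix with the best score thus satisfies (11) with a smaller positive constant. A random column of it shows that $\omega_N(p;\pi_0,\Delta_0)$ is bounded below along the subsequence. This is a contradiction. ∎

### C. Location of the threshold

We prove (1). A $\frac12$-net of the unit sphere has at most $5^M$ points and contains a vector with $f_1\cdot v\ge|f_1|/2$. For large $\pi$, Lemma 4 applies to this list, so $\pi_c<\infty$.

Now suppose that $(1+\eta)^2L^2\alpha\pi<\Delta^2$ for some $\eta>0$. Reveal all atoms and all rows of $X$ except the first, which we call $f$ and $x$. What remains is $fx^{\mathsf T}+\sqrt\Delta W$. Let
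$$G=\{|f|^2\le(1+\eta)\alpha,\ |x|^2\le(1+\eta)P\},$$
whose complement has exponentially small probability. Changing measure to pure noise and applying Cauchy–Schwarz gives, for any estimator,
$$\big(\mathbb E[(f\cdot v)^8\mathbf 1_G]\big)^2\le\mathbb E\big[(f\cdot\tilde f)^8\,e^{(f\cdot\tilde f)(x\cdot\tilde x)/\Delta}\,\mathbf 1_G\big],$$
where $(\tilde f,\tilde x)$ is an independent copy of $(f,x)$.

Integrate over $\tilde x$ using $\mathbb Ee^{s\psi(g)}\le e^{L^2s^2/2}$. Given $f$, the variable $f\cdot\tilde f$ is Gaussian with variance at most $(1+\eta)\alpha/N$, so the right side is $O(N^{-4})$. Summing $\mathbb E[(f\cdot v)^8\mathbf 1_G]=O(N^{-2})$ over the $N$ atoms gives $\omega_N\to0$. ∎

## IV. Overlaps in the hidden phase

### A. The rotation identity

We allow a hint on the first atom,
$$b=\sqrt{hN}\,f_1+z,\qquad z\sim\mathcal N(0,I_M),$$
with $z$ independent of everything else. Put $m(D,h)=\mathbb E|\mathbb E[f_1|Y,b]|^2$ at noise $D$. For a posterior sample $F'$, write
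$$R_{ij}=f_i\cdot f_j',\qquad R_*=\max_{ij}|R_{ij}|,\qquad\Gamma=\|F\|^2\|F'\|^2 .$$
Then $\sum_{ij}R_{ij}^2\le N\Gamma$. The symbol $\mathbb E^-$ means that $F'$ is drawn from the posterior at noise $D-\delta$, with the same hint.

**Lemma 7.** *With a hint of strength $h$,*
$$m(D,h)\le Ch+C\delta^{-4}\,\mathbb E^-[\Gamma R_*^3].\tag{12}$$
*Without a hint, for even $k\ge2$,*
$$q_k(D)\le\frac CN\,\mathbb E[\Gamma R_{11}^{k-2}]+C\delta^{-4}\,\mathbb E^-[\Gamma R_*^2R_{11}^k].\tag{13}$$

*Proof.* Take $k=1$ for (12), and $h=0$ for (13). Let $\Phi(Y,b)$ be smooth and compactly supported, with values in the symmetric tensors of order $k$, and with $\mathbb E|\Phi|^2\le1$.

For $j\ge2$, let $\mathcal D_j$ be the derivative along the rotation of the pair $(f_1,f_j)$, with $X,W,z$ fixed. Thus
$$\mathcal D_jf_1=f_j,\qquad\mathcal D_jf_j=-f_1,\qquad\mathcal D_jy_l=X_{1l}f_j-X_{jl}f_1,\qquad\mathcal D_jb=\sqrt{hN}f_j .$$
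This rotation preserves the law of $F$. With $A_j=f_1^{\otimes(k-1)}\otimes f_j$, we therefore have $\mathbb E\,\mathcal D_j\langle A_j,\Phi\rangle=0$. Summing over $j$ gives
$$(N-1)\,\mathbb E\langle f_1^{\otimes k},\Phi\rangle=I_1+I_2+I_3 ,$$
where, with $\partial_{il}=f_i\cdot\nabla_l$,
$$I_1=(k-1)\,\mathbb E\Big\langle f_1^{\otimes(k-2)}\otimes\sum_{j\ge2}f_j^{\otimes2},\Phi\Big\rangle,\qquad I_2=\sqrt{hN}\sum_{j\ge2}\mathbb E\langle A_j,(f_j\cdot\nabla_b)\Phi\rangle,$$
$$I_3=\sum_l\sum_{j\ge2}\mathbb E\langle A_j,(X_{1l}\partial_{jl}-X_{jl}\partial_{1l})\Phi\rangle .$$

The term $I_1$ is absent for $k=1$. Otherwise (3) gives $I_1^2\le CN\,\mathbb E[\Gamma R_{11}^{k-2}]$.

The term $I_2$ occurs only for $k=1$. Integration by parts in $z$ gives
$$|I_2|=\sqrt{hN}\,\Big|\mathbb E\Big[\Phi\cdot\sum_{j\ge2}f_jf_j^{\mathsf T}z\Big]\Big|\le CN\sqrt h .$$

In $I_3$, the operator $\partial_{il}$ is the derivative with respect to $X_{il}$. Apply (5) to $X_{1l}$ in the first term and to $X_{jl}$ in the second. The two terms containing $\partial_{1l}\partial_{jl}\Phi$ cancel. With $u_{il}=u(g_{il})$, what remains is
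$$I_3=\sum_l\mathbb E\langle T^{(1)}_l-T^{(2)}_l,\nabla_l^4\Phi\rangle ,$$
$$T^{(1)}_l=u_{1l}\sum_{j\ge2}A_j\otimes f_1^{\otimes3}\otimes f_j,\qquad T^{(2)}_l=\sum_{j\ge2}u_{jl}\,A_j\otimes f_j^{\otimes3}\otimes f_1 .$$

The inner products of these tensors with their values at a posterior sample are, respectively,
$$u_{1l}u'_{1l}\,R_{11}^{k+2}\sum_{i,j\ge2}R_{ij}^2\qquad\text{and}\qquad R_{11}^k\sum_{i,j\ge2}u_{il}u'_{jl}R_{ij}^4 .$$
Both are at most $CN\Gamma R_*^2|R_{11}|^k$ in absolute value. Lemma 2, including its orthogonality in $l$, and (3) give
$$I_3^2\le C\delta^{-4}PN\,\mathbb E^-[\Gamma R_*^2|R_{11}|^k].$$
Divide by $N-1$ and take the supremum over $\Phi$. ∎

The cancellation in $I_3$ leaves an error that carries two extra powers of the overlap. The next steps use this gain.

### B. Proof of Theorem 1

Let $p$ be hidden at $(\pi,\Delta)$, and let $p_N\to p$ in $\mathcal P_L$. By Lemma 6, there are $\pi_0>\pi$ and $\Delta_0<\Delta$ with $\omega_N(p_N;\pi_0,\Delta_0)\to0$. We work under $p_N$ at sample ratio $\pi$, with noise levels in $(\Delta_0,\Delta]$.

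Let $\mathsf T(D;\epsilon,\beta)$ be the statement that every estimator at noise $D$ satisfies
$$\mathbb P(f_1\cdot v\ge\epsilon)\le e^{-\beta N}.$$
It remains true if $D$ or $\epsilon$ is increased, or if $\beta$ is decreased.

Suppose that $\mathsf T(D;\epsilon,\beta)$ holds and $hK^2\le\beta/2$. By (4), replacing the hint $b$ by the pure noise $z$ shows that any estimator using the hint satisfies
$$\mathbb P(\pm f_i\cdot v\ge\epsilon,\ \|F\|\le K)\le e^{-\beta N/4}.$$
A normalized column of a posterior sample is such an estimator. So, at noise $D$, with or without the hint,
$$\mathbb P(R_*>K\epsilon\ \text{ or }\ \Gamma>K^4)\le2N^2e^{-\beta N/4}+2e^{-2N}.\tag{14}$$

**Step 1: exponential tails at a fixed scale.** *For all $D>\Delta_0$ and $\epsilon>0$ there is $\beta\in(0,1/4]$ such that $\mathsf T(D;\epsilon,\beta)$ holds for large $N$.*

We may assume $D-\Delta_0\le1$. Suppose the statement fails for infinitely many $N$, with $\beta$ small. Lemma 3 turns the first $P$ samples at noise $\Delta_0$ into a list of size $e^{C\beta N/(D-\Delta_0)}$. With high probability this list contains a vector with $f_1\cdot v\ge\epsilon/2$.

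If $\beta$ is small enough, Lemma 4 applies with the remaining $\lfloor\pi_0N\rfloor-P$ samples. It yields an estimator with $\|F^{\mathsf T}\hat v\|_\infty\ge\epsilon'$ with high probability. This contradicts $\omega_N(p_N;\pi_0,\Delta_0)\to0$.

**Step 2: improving the scale.** *There is $\epsilon_*>0$ such that, for large $N$, $\epsilon\le\epsilon_*$, $\beta\le1/4$ and $\beta\epsilon^7\ge N^{-1/2}$,*
$$\mathsf T(D;\epsilon,\beta)\ \Longrightarrow\ \mathsf T\big(D+2\epsilon^{1/8};\ \epsilon^{6/5},\ \beta\epsilon^7\big).\tag{15}$$

Put $\delta=\epsilon^{1/8}$, $h=\beta\epsilon^3$ and $\beta'=\beta\epsilon^7$. By (14) and Cauchy–Schwarz on the exceptional event, $\mathbb E[\Gamma R_*^3]\le C\epsilon^3$ at noise $D$. Then (12) gives
$$m(D+\delta,h)\le C\epsilon^{5/2}.\tag{16}$$

Suppose the conclusion of (15) fails. Lemma 3 gives a list $\mathcal L$ at noise $D+\delta$ with $\log|\mathcal L|\le C\beta'N/\delta$. With probability at least $1/2$ it contains a vector with $f_1\cdot v\ge\epsilon^{6/5}/2$. Add the zero vector to the list, and let $\hat v$ maximize $b\cdot v$ over it.

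The noise $z$ is independent of $(F,\mathcal L)$, and $\mathbb E\max_{\mathcal L}z\cdot v\le\mathbb E\sqrt{2\log|\mathcal L|}$. Comparing $\hat v$ with the maximizer of $f_1\cdot v$ gives
$$\sqrt{m(D+\delta,h)}\ \ge\ \mathbb E\,f_1\cdot\hat v\ \ge\ \mathbb E\max_{\mathcal L}f_1\cdot v-C\sqrt{\frac{\beta'}{\delta h}}\ \ge\ \frac{\epsilon^{6/5}}4-C\epsilon^{3/2}.$$
Since $6/5<5/4$, this contradicts (16) when $\epsilon$ is small.

**Step 3: iteration.** Fix $D>\Delta_0$. Choose $\epsilon_0\le\epsilon_*$ so small that the sequence $\epsilon_n=\epsilon_0^{(6/5)^n}$ satisfies $2\sum_n\epsilon_n^{1/8}<(D-\Delta_0)/2$. Start from Step 1 at noise $(D+\Delta_0)/2$, with some rate $\beta_0>0$, and apply (15) repeatedly.

After $n$ steps the rate is $\beta_0\prod_{i<n}\epsilon_i^7\ge\beta_0\epsilon_n^{35}$. Stop at the first $n$ with $\epsilon_n\le N^{-1/100}$. Then $\epsilon_n\ge N^{-0.012}$, so all the rates exceed $N^{-1/2}$ for large $N$, and every step was allowed. We conclude that
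$$\mathsf T(D;N^{-1/100},N^{-1/2})\quad\text{holds for every fixed }D>\Delta_0\text{ and large }N.\tag{17}$$

**Step 4: moments.** Insert (17) and (14) into (13). For fixed $\delta>0$ and $D-\delta>\Delta_0$,
$$q_k(D)\le\frac CN\,q_{k-2}(D)+C_\delta N^{-1/50}q_k(D-\delta)+O(N^{-k}).$$
We induct on even $k$, starting from $q_0=1$, with the hypothesis that $q_{k-2}(D)=O(N^{1-k/2})$ for every $D>\Delta_0$. Apply the inequality $25k$ times with $\delta=(D-\Delta_0)/50k$, and use $q_k\le C$ at the last step. This gives $q_k(D)=O(N^{-k/2})$.

This bound holds for every sequence $p_N\to p$, so it is uniform on some neighbourhood of $p$. Otherwise there would be priors converging to $p$ and sizes tending to infinity along which $N^{k/2}q_k\to\infty$.

Finally, every estimator satisfies $\mathbb E\sum_i(f_i\cdot v)^6\le N\sqrt{q_6}$. The bound with $k=6$ therefore gives $\omega_N\to0$ on a neighbourhood of $p$. Applying this at slightly larger $\pi$ and smaller $\Delta$ shows that the hidden priors form an open set. ∎

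## V. The six-moment theorem

### A. Upper bound

By Theorem 1, monotonicity in the noise and compactness of $[0,1]$, there is $\delta>0$ such that $q_k(\Delta-2\delta)\le CN^{-k/2}$ uniformly in $\theta$. Let $\mu_\theta$ be the law of the data at noise $\Delta-\delta$. Write these data as $Y=Y^-+\sqrt\delta W'$, where $Y^-$ has noise $\Delta-2\delta$.

The moments of order less than $k$ are constant in $\theta$. So, for almost every $\theta$, the weight $\partial_\theta\psi_\theta$ satisfies the hypothesis of Lemma 1 with $r=k-1$. Let $u_\theta$ be the resulting bounded kernel. For smooth compactly supported $\phi$,
$$\frac{d}{d\theta}\int\phi\,d\mu_\theta=\sum_{il}\mathbb E\big[\partial_\theta\psi_\theta(g_{il})\,\partial_{il}\phi\big]=\sum_l\mathbb E\langle T_l,\nabla_l^k\phi\rangle,\qquad T_l=\sum_iu_\theta(g_{il})f_i^{\otimes k}.$$

Apply Lemma 2 to each term, with $\Phi=\nabla_l\phi$ and $r=k-1$. This shows that $\mu_\theta$ solves the continuity equation with velocity field $\mathbf v_\theta=(\mathbb E[V_l|Y])_{l\le P}$.

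Without a hint, all the overlaps $R_{ij}$ have the same law. Therefore (3) gives
$$\mathbb E|\mathbf v_\theta|^2\le C\sum_l\mathbb E|\bar T_l|^2\le CP\,\mathbb E^-\sum_{ij}R_{ij}^k=CPN^2q_k(\Delta-2\delta)\le CN^{3-k/2}.$$

A weakly continuous solution of the continuity equation has $W_2$-speed at most the $L^2$ norm of its velocity field ([17], Theorem 8.3.1). Hence
$$W_2^2(\mu_\theta,\mu_{\theta'})\le C|\theta-\theta'|^2N^{3-k/2}.$$

Now add the remaining noise, of variance $\delta$. This does not increase $W_2$. By convexity of relative entropy, applied to an optimal coupling,
$$\mathrm{KL}(\mathbb P_{p_\theta}\|\mathbb P_{p_{\theta'}})\le W_2^2(\mu_\theta,\mu_{\theta'})/2\delta .$$
This proves (2).

For $k\ge8$, Pinsker's inequality gives the total variation bound in the table. For $k=6$, contiguity in both directions follows from $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(E)\log(1/\mathbb Q(E))-\log2$.

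### B. Lower bound

Suppose that a statistic has variance at most $\sigma^2$ under each of two laws, and that its means differ by $d$. Center it at the midpoint of the means and apply Cauchy–Schwarz. This gives
$$\int\big(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'}\big)^2\ge\frac{d^2}{4\sigma^2+d^2}.$$
For $U_{k/2}$, Lemma 5 gives $d^2\ge cN^4$ and $\sigma^2\le CN^{k/2+1}$, which is the stated bound. For $k=4$, the statistic $\hat\kappa_4$ separates the two laws. This completes the proof of Theorem 2. ∎

## VI. Examples and consequences

### A. Proof of Corollary 4

Let $p$ be hidden, with map $\psi$. For $c\in\mathbb R^4$ consider
$$\psi_c=\psi+\sum_{j=1}^4c_j\,\psi^{2j-1}e^{-\psi^2}.\tag{18}$$
At $c=0$, the differential of the moments of orders $2,4,6,8$ is the matrix $2i\,\mathbb E[x^{2i-1}x^{2j-1}e^{-x^2}]$. It is invertible because the support of $p$ is a nondegenerate interval.

So there is a short smooth curve through $c=0$ that fixes the first six moments and changes the eighth. It defines a regular family in $\mathcal P_{2L}$. If the curve is short enough, all its members are hidden, by Theorem 1. Theorem 2 then gives the first assertion.

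Now let $p$ be factorized. Pass to a subsequence along which $\omega_N(p;\pi_0,\Delta_0)$ is bounded below, and choose $\pi_0<\pi_1<\pi$ and $\Delta<\Delta_1<\Delta_0$. Along a further subsequence, $\omega_N(p';\pi_1,\Delta_1)$ is either bounded below or tends to zero.

In the first case, Theorem 3(a) applies to both priors. They differ in some cumulant, since sub-Gaussian laws are determined by their moments.

In the second case, build $\hat v$ as in Sec. III A from the data at $(\pi_1,\Delta_1)$. Under $p$, the statistic $|\hat c_4(\hat v)|$ is bounded below, by (10). Under $p'$, it tends to zero in probability, by (6) and $\|F^{\mathsf T}\hat v\|_\infty\to0$. ∎

### B. Dictionary learning, sparse PCA and blind source separation

In [1] these three problems share one model, with different ranges of $\alpha$ and $\pi$. With zero mean and unit variance, its prior is
$$p_\rho=(1-\rho)\delta_0+\rho\,\mathcal N(0,1/\rho),\qquad 0<\rho<1,\qquad\kappa_4=3/\rho-3 .$$

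Let $Q$ be the Gaussian tail function and $H=\gamma/Q$. For $s\ge0$, the monotone map of $p_\rho$ is $t(s)/\sqrt\rho$, where $t=0$ if $Q(s)\ge\rho/2$, and $Q(t)=Q(s)/\rho$ otherwise. In the latter range $\partial_st=H(s)/H(t)$ and $\partial_\rho t=1/(\rho H(t))$, and both are bounded. So these priors form a regular family on each compact subinterval of $(0,1)$.

**The density can be fitted.** Since $\rho$ is a function of the kurtosis, Lemma 5 estimates it with error $O(N^{-1/2})$, at every $\pi>0$. In the hidden phase, (2) with $k=4$ and Le Cam's two-point bound show that this rate is optimal, although $X$ has of order $N^2$ entries.

**Sparsity itself cannot be tested in the hidden phase.** Add $\theta\tanh s$ to (18), and choose $c=c(\theta)$ by the implicit function theorem so that the first six moments stay fixed. For small $\theta>0$ the new map is strictly increasing, so the coefficients are almost surely nonzero. Theorems 1 and 2 show that these data are within $O(N^{-1/2})$, in total variation, of data with Gauss–Bernoulli coefficients.

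**Other output channels.** The relative entropy bound in (2) survives any further processing of $Y$, such as erasing entries, adding outliers or keeping only signs. The hypothesis still refers to the Gaussian channel, and we do not claim a sharp threshold for these channels.

## VII. Discussion and conclusions

For a Gaussian dictionary, positive Gaussian noise and priors in $\mathcal P_L$, learning the prior and finding the atoms have the same threshold. Below it, no learning rule, expectation maximization included, can consistently estimate a parameter that leaves the kurtosis unchanged along a regular hidden family. Above it, knowledge of the prior is not needed, either to estimate its moments or to correlate with every atom.

Several questions remain open.

- We have not computed $\pi_c$, or proved that $\omega_N$ converges. This is why the statements above the threshold refer to subsequences.
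- Theorem 2 needs a hidden path between the two priors. We expect that it is enough for both endpoints to be hidden.
- Discrete priors, non-Gaussian dictionaries and the noiseless limit are not covered.
- The estimator of Theorem 3 is not efficient, so the computational threshold for learning the prior may be higher.

## References

1. Y. Kabashima, F. Krzakala, M. Mézard, A. Sakata, L. Zdeborová, *Phase transitions and sample complexity in Bayes-optimal matrix factorization*, IEEE Trans. Inf. Theory 62 (2016); arXiv:1402.1298.
2. A. Maillard, F. Krzakala, M. Mézard, L. Zdeborová, *Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising*, J. Stat. Mech. (2022).
3. J. Barbier, F. Camilli, J. Ko, K. Okajima, *Phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance*, Phys. Rev. X 15 (2025).
4. G. Semerjian, *Matrix denoising: Bayes-optimal estimators via low-degree polynomials*, J. Stat. Phys. 191 (2024).
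5. S. Bubeck, S. Ganguly, *Entropic CLT and phase transition in high-dimensional Wishart matrices*, Int. Math. Res. Not. (2018).
6. T. Tao, V. Vu, *Random matrices: universality of local eigenvalue statistics*, Acta Math. 206 (2011).
7. A. Perry, A. S. Wein, A. S. Bandeira, A. Moitra, *Optimality and sub-optimality of PCA I: spiked random matrix models*, Ann. Statist. 46 (2018).
8. A. El Alaoui, F. Krzakala, M. I. Jordan, *Fundamental limits of detection in the spiked Wigner model*, Ann. Statist. 48 (2020).
9. U. Kamilov, S. Rangan, A. Fletcher, M. Unser, *Approximate message passing with consistent parameter estimation and applications to sparse learning*, IEEE Trans. Inf. Theory 60 (2014).
10. Z. Fan, Y. Shen, H. Wang, Y. Wu, *Empirical Bayes linear regression in high dimensions: method of moments and sub-linear sample complexity*, arXiv:2608.16771.
11. M. Ledoux, I. Nourdin, G. Peccati, *Stein's method, logarithmic Sobolev and transport inequalities*, Geom. Funct. Anal. 25 (2015).
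12. M. Fathi, *Higher-order Stein kernels for Gaussian approximation*, Studia Math. 256 (2021).
13. R. Ahlswede, P. Gács, J. Körner, *Bounds on conditional probabilities with applications in multi-user communication*, Z. Wahrsch. Verw. Gebiete 34 (1976).
14. P. Comon, *Independent component analysis, a new concept?*, Signal Processing 36 (1994).
15. M. E. Lopes, A. Blandino, A. Aue, *Bootstrapping spectral statistics in high dimensions*, Biometrika 106 (2019).
16. B. Maurey, *Some deviation inequalities*, Geom. Funct. Anal. 1 (1991).
17. L. Ambrosio, N. Gigli, G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser (2008).
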